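# Proximal Point and Elimination Algorithms for Quasiconvex Zero-Sum Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the computation of pure Nash equilibria of pairwise zero-sum games on a network, where each player has a compact convex strategy set and a cost that is quasiconvex in that player's strategy. The associated bifunction is monotone, but in general not quasiconvex in its second argument. For Lipschitz costs given by oracles, we compute an $\varepsilon$-equilibrium with a number of real operations polynomial in the dimension and in $\log(1/\varepsilon)$, provided that the number of players, or just the tree-depth of the network, is bounded. Players whose costs are weakly convex and satisfy a linear slope inequality, as smooth fractional costs do, need not be counted in the tree-depth. The price is a polynomial dependence on $1/\varepsilon$ and on their constants. This extension rests on a proximal point algorithm with convex subproblems, which converges linearly when all costs are weakly convex and strongly quasiconvex. On arbitrary networks we also obtain bounds polynomial in $1/\varepsilon$ for Lipschitz costs, when all of them are strongly quasiconvex or all strategy sets have bounded dimension.

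**Keywords** Proximal point algorithms · Equilibrium problems · Quasiconvexity · Zero-sum network games · Ellipsoid method

## 1 Introduction

Since Nikaidô and Isoda [18], noncooperative games have been a principal source of equilibrium problems. The classical hypothesis for existence of a pure Nash equilibrium is that each cost be quasiconvex in the player's own strategy [9]. For two-player zero-sum games, the same hypothesis yields Sion's minimax theorem [19].

Iusem and Lara [14] extended the proximal point method to pseudomonotone bifunctions that are strongly quasiconvex in their second argument. They require a Lipschitz-type constant that is small compared with the modulus of quasiconvexity. Later developments are described in [11,12], and subgradient and extragradient methods appear in [22,23]. One motivation given in [14] is that utilities in economics are naturally quasiconcave.

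However, these methods rarely apply to games. The bifunction of a game is a sum of quasiconvex functions of separate variables. By a theorem of Debreu and Koopmans [10], such a sum of nonconstant functions on open convex sets is quasiconvex only if at most one summand is nonconvex. The Minty condition, on which the polynomial-time method of [1] relies, can fail too (Example 5.1).

In this paper we treat such sums when the players interact through pairwise zero-sum terms along the edges of a network. For finite games of this kind, mixed equilibria can be found by linear programming [4,5,8]. We ask for pure equilibria when the costs are only quasiconvex.

Our main result, Theorem 4.1, concerns Lipschitz costs. Call a player *regular* if the player's cost is weakly convex and its slope is at least proportional to its excess over its minimum. Let $d$ be the tree-depth of the network formed by the other players, and let $n$ be the total dimension. We compute an $\varepsilon$-equilibrium with
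$$(n\Lambda)^{O(d+1)}\kappa^3$$
oracle calls and real operations. Here $\Lambda$ is logarithmic in $1/\varepsilon$ and in the data, and $\kappa=O(1/\varepsilon)$ depends on the regularity constants. If no player is treated as regular, then $\kappa=1$. Thus, for a fixed number of players, the bound is polynomial in $n$ and $\log(1/\varepsilon)$, even for nonsmooth costs with flat pieces and nonglobal local minima.

Three further results hold on every network.

- For weakly convex costs, Theorem 3.1 analyzes a proximal point algorithm with convex subproblems. If the costs are also strongly quasiconvex, it converges linearly, with no smallness condition on the coupling.
- For Lipschitz costs on sets of bounded dimension, Theorem 4.2 gives a bound polynomial in $1/\varepsilon$ and in the number of players.
- For Lipschitz, strongly quasiconvex costs, Theorem 4.3 gives a bound polynomial in $1/\varepsilon$, in $n$ and in the inverse modulus.

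We do not obtain a polynomial bound when the dimensions, the network and the quasiconvex costs are all arbitrary. Our bifunctions are also skew-symmetric, which is stronger than the pseudomonotonicity assumed in [14]. Remark 3.1 explains why some such strengthening is needed.

Several ingredients come from earlier work. The passage from a network game to a game between two copies of the set of players goes back to [4,8]. Minimization of the gap function appears in [15,20]. For smooth two-player problems, it is shown in [7,21] that gradient domination passes to the max function, and the rates in Theorem 3.1 are nonsmooth, many-player versions of that idea. Best-response dynamics for two quasiconvex players are studied in [3]. The ellipsoid method is classical [13,16], and for two players it can simply be nested.

With three or more players, the gap function need not be quasiconvex, and the cut for one player requires a pure optimal strategy of an entire opposing team. The main step in Theorem 4.1 is to produce this strategy. To our knowledge, no polynomial bound was known in this generality for three or more players. By contrast, zero-sum games between teams with general common payoffs are PPAD-complete [2].

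Section 2 fixes notation and gives two auxiliary lemmas. Section 3 states the assumptions and analyzes the proximal point algorithm. It also answers negatively a question raised in [11] on the well-definedness of the second algorithm of [14]. Section 4 proves the complexity bounds, and Section 5 contains examples.

## 2 Preliminaries and Basic Definitions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $C\subset\mathbb R^m$ be nonempty, compact and convex. A continuous function $h:C\to\mathbb R$ is:

(a) *quasiconvex* if its sublevel sets are convex;

(b) *strongly quasiconvex* with modulus $\gamma>0$ if, for all $u,w\in C$ and $t\in[0,1]$,
$$h((1-t)u+tw)\le\max\{h(u),h(w)\}-t(1-t)\tfrac\gamma2\|u-w\|^2;\tag{2.1}$$

(c) *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex.

In case (c), $\partial h(u)$ is the set of all $g$ such that
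$$h(w)\ge h(u)+\langle g,w-u\rangle-\tfrac\rho2\|w-u\|^2,\quad\forall w\in C.\tag{2.2}$$
This definition includes the constraint $C$, and $\partial h(u)\neq\emptyset$ when $h$ is Lipschitz. If $0<\beta\le1/\rho$, then $h+\frac1{2\beta}\|\cdot-z\|^2$ is convex with modulus $1/\beta-\rho$. Expanding the squares gives
$$u\in\operatorname*{argmin}_C\Big(h+\tfrac1{2\beta}\|\cdot-z\|^2\Big)\ \Longrightarrow\ \frac{z-u}\beta\in\partial h(u).\tag{2.3}$$

A *normal* of $h$ at $u$ is a vector $g\ne0$ such that $h(w)\ge h(u)$ for all $w\in C$ with $\langle g,w-u\rangle>0$. A quasiconvex function has a normal at every point, because $u$ can be separated from the convex set $\{h<h(u)\}$.

The following estimates are of a known type (see [12]).

**Lemma 2.1** *Let $h$ be strongly quasiconvex with modulus $\gamma$ and minimizer $\bar u$. Then $h(u)-h(\bar u)\ge\frac\gamma8\|u-\bar u\|^2$ for all $u\in C$. If $h$ is also $\rho$-weakly convex and $g\in\partial h(u)$, then*
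$$\|u-\bar u\|\le\frac2\gamma\|g\|,\qquad h(u)-h(\bar u)\le\frac{2(\gamma+\rho)}{\gamma^2}\|g\|^2 .$$

*Proof* The first claim follows from (2.1) with $w=\bar u$ and $t=1/2$. Next, compare (2.1) and (2.2) at the point $(1-t)u+t\bar u$, divide by $t$, and let $t\to0$. This gives $\langle g,u-\bar u\rangle\ge\frac\gamma2\|u-\bar u\|^2$, and hence the bound on $\|u-\bar u\|$. Inserting that bound in (2.2) with $w=\bar u$ gives the last claim. □

We use the ellipsoid method in the following inexact form.

**Lemma 2.2** *Let $C$ be given by a separation oracle, have diameter at most $D$, and contain a known ball of radius $r$. Let $h:C\to\mathbb R$ be $L$-Lipschitz and $0<\delta\le LD$. Suppose that a query at $u\in C$ returns a number $\omega$ and a vector $g\neq0$ such that*
$$|\omega-h(u)|\le\delta,\qquad h(w)\ge h(u)-\delta\ \text{ for all }w\in C\text{ with }\langle g,w-u\rangle>0.\tag{2.4}$$
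*Then $1+\lfloor2m(m+1)\ln(LD^2/(r\delta))\rfloor$ ellipsoid steps produce a queried point $\hat u$, with returned number $\hat\omega$, such that*
$$h(\hat u)\le\min h+4\delta,\qquad|\hat\omega-\min h|\le3\delta.$$

*Proof* Start from a ball of radius $D$ containing $C$. Cut each ellipsoid through its center, using the separation oracle if the center is outside $C$, and the vector $g$ otherwise. A step takes $O(m^2)$ operations and multiplies the volume by at most $e^{-1/(2m+2)}$ (see [13]; for $m=1$, bisect).

Let $\bar u$ minimize $h$, and put $\theta=\delta/(LD)$. The set $C'=\bar u+\theta(C-\bar u)\subset C$ contains a ball of radius $\theta r$, and $h\le\min h+\delta$ on $C'$. The last ellipsoid has smaller volume than $C'$, so some $w\in C'$ was cut off at some center $u$. Since $w\in C$, this cut came from a query. By (2.4), $h(u)\le\min h+2\delta$.

Let $\hat u$ be the queried point with the least returned number. Then $\min h-\delta\le h(\hat u)-\delta\le\hat\omega\le\min h+3\delta$. □

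An *elimination forest* of a graph is a rooted forest on its vertices such that every edge of the graph joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a path from a root to a leaf. The least possible height $d$ is the *tree-depth* [17]. For a graph with $N$ vertices we have $d\le N$, and an optimal forest can be found in $N^{O(d)}$ steps by trying all roots recursively. Stars have $d\le2$, and trees have $d\le1+\log_2N$.

## 3 A Proximal Point Algorithm for Zero-Sum Network Games

Let $K=K_1\times\dots\times K_N\subset\mathbb R^n$, where each $K_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex, and $n_i\ge1$. Given functions $\varphi_{ij}:K_i\times K_j\to\mathbb R$, define
$$f_i(x,u):=\sum_{j=1}^N\varphi_{ij}(u,x_j),\qquad f(x,y):=\sum_{i=1}^Nf_i(x,y_i).$$
We consider the equilibrium problem
$$\text{find }\bar x\in K:\quad f(\bar x,y)\ge0,\quad\forall y\in K.\tag{3.1}$$
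The *network* is the graph on $\{1,\dots,N\}$ in which $i\ne j$ are adjacent if $\varphi_{ij}\not\equiv0$. Two assumptions hold throughout.

- **(B1)** Each $\varphi_{ij}$ is continuous, and $\varphi_{ij}(u,w)=-\varphi_{ji}(w,u)$.
- **(B2)** For all $i$ and all $x\in K$, the function $f_i(x,\cdot)$ is quasiconvex.

The next assumption is used for the complexity bounds.

- **(B3)** For all $x\in K$, the function $f(x,\cdot)$ is $M$-Lipschitz.

The remaining ones concern a single player $i$, and are required for all $x\in K$.

- **(B4)** $f_i(x,\cdot)$ is $\rho$-weakly convex, where $\rho>0$.
- **(B5)** If $0\in\partial f_i(x,\cdot)(u)$, then $u$ minimizes $f_i(x,\cdot)$ on $K_i$.
- **(B6)** If $g\in\partial f_i(x,\cdot)(u)$, then $\|g\|\ge\sigma R_i(x,u)$, where $\sigma>0$ and
$$R_i(x,u):=f_i(x,u)-\min_{K_i}f_i(x,\cdot).$$
- **(B7)** $f_i(x,\cdot)$ is strongly quasiconvex with modulus $\gamma>0$.

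A player who satisfies (B4) and (B6) is called *regular*.

By (B1), $f(x,y)=-f(y,x)$. We put
$$\Phi(x,y):=f(y,x)=\sum_if_i(y,x_i),\qquad V(x):=\max_{y\in K}\Phi(x,y)=-\min_{y\in K}f(x,y).$$
The gap function $V$ is continuous and nonnegative, and its zeros are the solutions of (3.1). We call $x\in K$ an *$\varepsilon$-solution* if $V(x)\le\varepsilon$.

**Remark 3.1**

(i) In a pairwise zero-sum network game, player $i$ minimizes
$$c_i(x)=h_i(x_i)+\sum_{j\ne i}\varphi_{ij}(x_i,x_j).$$
Put $\varphi_{ii}(u,w)=h_i(u)-h_i(w)$. Since $\sum_ic_i(x)=\sum_ih_i(x_i)$, we obtain the Nikaidô–Isoda bifunction $f(x,y)=\sum_i[c_i(y_i,x_{-i})-c_i(x)]$. Hence $V(x)$ is the sum of the players' best gains from unilateral deviation, and an $\varepsilon$-solution is a pure $\varepsilon$-Nash equilibrium.

(ii) Clearly (B6) implies (B5). By Lemma 2.1, (B3), (B4) and (B7) imply (B6) with $\sigma=\gamma/(2M)$.

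(iii) Monotonicity alone would impose no restriction. For *any* game with quasiconvex costs, the bifunction $\sum_i\min\{0,c_i(y_i,x_{-i})-c_i(x)\}$ is nonpositive, hence monotone. Its summands are quasiconvex, and its solutions are the Nash equilibria. That class therefore contains bimatrix games, which are PPAD-complete [6].

We regard $\Phi$ as the payoff of a game between a minimizing team $x$ and a maximizing team $y$. A *slice* is a set $X=\prod_iX_i\subset K$ in which each block is either *free*, with $X_i=K_i$, or *frozen*, with $X_i$ a single point. For slices $X$ and $Y$, let
$$v(X,Y):=\min_{x\in X}\max_{y\in Y}\Phi(x,y).$$

**Proposition 3.1** *Let $X,Y$ be slices. Let $J$ be a possibly empty set of players satisfying (B4), let $z_i\in K_i$ for $i\in J$, and let $0<\beta\le1/\rho$. Then*
$$\Psi(x,y):=\Phi(x,y)+\frac1{2\beta}\sum_{i\in J}\|x_i-z_i\|^2$$
*has a saddle point on $X\times Y$. In particular, under (B1) and (B2) alone,*
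$$v(X,Y)=\max_{y\in Y}\min_{x\in X}\Phi(x,y)=-v(Y,X),\qquad v(K,K)=0.\tag{3.2}$$

*Proof* The function $\Psi(\cdot,y)$ is a sum of functions of separate blocks. These are convex for $i\in J$ and quasiconvex otherwise. Its minimizers on $X$ therefore form a product of nonempty compact convex sets. The same holds for the maximizers of $\Psi(x,\cdot)$ on $Y$, because $\Phi(x,\cdot)=-f(x,\cdot)$. By continuity both correspondences have closed graphs, so Kakutani's theorem gives a saddle point.Taking $J=\emptyset$ and using $\Phi(x,y)=-\Phi(y,x)$ gives (3.2). □

Let $J$ be a nonempty set of free blocks of $X$, and let $K_J=\prod_{i\in J}K_i$. For $u\in K_J$, let $X[u]$ be the slice obtained from $X$ by freezing these blocks at $u$. Define
$$W(u):=v(X[u],Y),\qquad\text{so that}\quad\min_{K_J}W=v(X,Y).\tag{3.3}$$
By (3.2), $W$ is the supremum over $y\in Y$ of functions of the form $\sum_{i\in J}f_i(y,u_i)+\text{const}$. Hence $W$ is $M$-Lipschitz under (B3), and it is $\rho$-weakly convex if all $i\in J$ satisfy (B4).

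The usual optimality condition for such a supremum involves a mixture of maximizers, and a mixture of quasiconvex functions can have spurious minima. The next result shows that a single $y$ suffices.

**Proposition 3.2** *Suppose that all $i\in J$ satisfy (B4). Let $z\in K_J$ and $0<\beta\le1/\rho$, and let $u$ minimize $W+\frac1{2\beta}\|\cdot-z\|^2$ on $K_J$. Then there exists $y\in Y$ such that*
$$\frac{z_i-u_i}\beta\in\partial f_i(y,\cdot)(u_i)\quad(i\in J),\qquad W(u)-v(X,Y)\le\sum_{i\in J}R_i(y,u_i).\tag{3.4}$$

*Proof* Let $(\bar x,y)$ be a saddle point of $\Psi$. Choose $x\in X[u]$ with $\max_Y\Phi(x,\cdot)=W(u)$. By the choice of $u$, the point $x$ minimizes $\max_Y\Psi(x,\cdot)$ over $X$. Hence $(x,y)$ is also a saddle point, and in particular $\Phi(x,y)=W(u)$.

Since $x$ minimizes the separable function $\Psi(\cdot,y)$, (2.3) gives the inclusions in (3.4). For the same reason, $x_i$ minimizes $f_i(y,\cdot)$ on $X_i$ for each $i\notin J$. Therefore
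$$v(X,Y)\ge\min_X\Phi(\cdot,y)=W(u)-\sum_{i\in J}R_i(y,u_i).\qquad\square$$

Our first algorithm regularizes only the minimizing team. When every player satisfies (B4), its subproblems are convex.

---
**Algorithm 1** Proximal point algorithm on the gap function

**Step 0.** Choose $x^0\in K$, $\beta\in\,]0,1/\rho]$ and $\{\beta_k\}_k\subset[\beta,1/\rho]$. Set $k=0$.

**Step 1.** Compute
$$x^{k+1}\in\operatorname*{argmin}_{x\in K}\Big(\max_{y\in K}f(y,x)+\frac1{2\beta_k}\|x-x^k\|^2\Big).$$

**Step 2.** Increase $k$ by one and return to Step 1.

---

**Theorem 3.1** *Assume (B1) and (B2), and let every player satisfy (B4). Then the sequence $\{V(x^k)\}_k$ generated by Algorithm 1 is nonincreasing. Moreover:*

*(a) If every player satisfies (B5), then $V(x^k)\to0$ and every cluster point of $\{x^k\}_k$ solves (3.1).*

*(b) If every player satisfies (B6), then for all $k\ge1$,*
$$V(x^k)\le\frac1k\Big(V(x^0)+\frac{2N}{\beta\sigma^2}\Big).$$

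*(c) If every player satisfies (B7), then (3.1) has a unique solution $\bar x$, and*
$$\frac\gamma8\|x^k-\bar x\|^2\le V(x^k)\le\Big(1+\frac{\beta\gamma^2}{4(\gamma+\rho)}\Big)^{-k}V(x^0).$$

*Proof* Write $V_k=V(x^k)$ and $g^k=(x^k-x^{k+1})/\beta_k$. Comparing $x^{k+1}$ with $x^k$ in Step 1 gives
$$V_k-V_{k+1}\ge\tfrac\beta2\|g^k\|^2.\tag{3.5}$$
Apply Proposition 3.2 with $X=Y=K$ and $J=\{1,\dots,N\}$, so that $W=V$. We obtain $y^k\in K$ such that
$$g^k_i\in\partial f_i(y^k,\cdot)(x_i^{k+1}),\qquad V_{k+1}\le\sum_iR_i(y^k,x_i^{k+1}).\tag{3.6}$$

(a) By (3.5), $g^k\to0$. Take a subsequence along which $(x^{k+1},y^k)\to(\hat x,\hat y)$. Passing to the limit in (2.2) gives $0\in\partial f_i(\hat y,\cdot)(\hat x_i)$, so $R_i(\hat y,\hat x_i)=0$ for all $i$. Each $R_i$ is continuous, so (3.6) shows that $V_{k+1}\to0$ along the subsequence. The claims follow because $\{V_k\}_k$ is monotone and $V$ is continuous.

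(b) By (3.6) and (B6), $V_{k+1}\le\sqrt N\|g^k\|/\sigma$. With $a=\beta\sigma^2/(2N)$, (3.5) then gives $V_k\ge V_{k+1}(1+aV_{k+1})$. As long as $V_{k+1}>0$,
$$\frac1{V_{k+1}}-\frac1{V_k}\ge\frac a{1+aV_{k+1}}\ge\frac a{1+aV_0}.$$
Summing these inequalities proves (b).

(c) By (3.6) and Lemma 2.1, $V_{k+1}\le2(\gamma+\rho)\gamma^{-2}\|g^k\|^2$. Together with (3.5), this gives the rate. A solution $\bar x$ exists by (3.2), and each $\bar x_i$ minimizes $f_i(\bar x,\cdot)$. Lemma 2.1 then gives $V(x)\ge f(\bar x,x)\ge\frac\gamma8\|x-\bar x\|^2$ for all $x\in K$, which also proves uniqueness. □

**Remark 3.2** The second algorithm of [14] instead solves the equilibrium problem for $f(x,y)+\frac1\beta\langle x-z,y-x\rangle$, where $z$ is the current iterate. Després and Pischke [11] point out a gap in the proof of [14, Proposition 3.6], and leave open whether this subproblem is always solvable under the hypotheses of [14]. It is not.

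Take $K=[0,1]$, $h(x)=-x^2-x$ and $f(x,y)=h(y)-h(x)$. Since $h'\le-1$, the function $h$ is strongly quasiconvex with modulus $2$. The Lipschitz-type condition of [14] holds with any positive constant, so all the hypotheses there are satisfied.

Let $z=0$ and $\beta<1/2$. The regularized bifunction is strictly concave in $y$, so a solution must be $0$ or $1$. But its values at $(0,1)$ and $(1,0)$ are $-2$ and $2-1/\beta$, and both are negative. Theorem 3.1(c) does apply to this example, with $\rho=2$.

## 4 Elimination of Players and Complexity Bounds

In this section (B1)–(B3) hold. Each $K_i$ is given by a separation oracle and contains a known ball of radius $r$ centered at a point $a_i$. We assume that $\operatorname{diam}K\le D$ and that the constants in the assumptions are known.

The oracles return values of the functions $\varphi_{ij}$ and normals of the functions $f_i(x,\cdot)$. For players treated as regular, they also return subgradients. An *operation* is an oracle call, or an exact arithmetic operation, comparison or square root on real numbers.

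All accuracies lie in $]0,MD]$. Every use of Lemma 2.2 with accuracy $\delta$ will take at most
$$T(\delta):=1+\Big\lfloor2n(n+1)\ln\frac{(M+2\rho D)D^2}{r\delta}\Big\rfloor$$
steps. When no player is treated as regular, we set $\rho=0$.

**Definition 4.1** Let $X,Y$ be slices and $v=v(X,Y)$.

- A *$\delta$-saddle* of $(X,Y)$ is a pair $(x,y)\in X\times Y$ such that $\max_Y\Phi(x,\cdot)\le v+\delta$ and $\min_X\Phi(\cdot,y)\ge v-\delta$.
- A *$\delta$-strategy* of $(X,Y)$ is a point $x\in X$ such that $\max_Y\Phi(x,\cdot)\le v+\delta$, together with a number $\omega$ such that $|\omega-v|\le\delta$.

A $\delta$-saddle $(x,y)$ gives a $\delta$-strategy with $\omega=\Phi(x,y)$. By (3.2), $(x,y)$ is a $\delta$-saddle of $(X,Y)$ if and only if $(y,x)$ is a $\delta$-saddle of $(Y,X)$. An $\varepsilon$-strategy of $(K,K)$ gives an $\varepsilon$-solution.

We first show that a good point for the maximizing team yields a lower bound on the function $W$ in (3.3).

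**Lemma 4.1** *Let $u\in K_J$ and $y\in Y$ satisfy $\min_{X[u]}\Phi(\cdot,y)\ge W(u)-\delta$. Then*
$$W(w)\ge W(u)-\delta+\sum_{i\in J}\big[f_i(y,w_i)-f_i(y,u_i)\big],\quad\forall w\in K_J.\tag{4.1}$$
*In particular, if $J=\{i\}$, every normal of $f_i(y,\cdot)$ at $u$ satisfies the second condition in (2.4) for $h=W$.*

*Proof* We have $W(w)\ge\min_{X[w]}\Phi(\cdot,y)$. Since $\Phi(\cdot,y)$ is separable, this minimum equals $\min_{X[u]}\Phi(\cdot,y)$ plus the sum in (4.1). □

The next two propositions remove blocks from the minimizing team. The first removes one arbitrary block.

**Proposition 4.1** *Let $i$ be a free block of $X$. A $5\delta$-strategy of $(X,Y)$ can be obtained from at most $T(\delta)$ $\delta$-saddles of pairs $(X[u],Y)$, with $u\in K_i$.*

*Proof* Apply Lemma 2.2 to $W$. To answer a query $u$, take a $\delta$-saddle $(x^u,y^u)$ of $(X[u],Y)$. Return $\Phi(x^u,y^u)$ and a normal of $f_i(y^u,\cdot)$ at $u$. By Lemma 4.1, this answer satisfies (2.4).

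For the resulting point $\hat u$ we have
$$\max_Y\Phi(x^{\hat u},\cdot)\le W(\hat u)+\delta\le v(X,Y)+5\delta,$$
and $|\hat\omega-v(X,Y)|\le3\delta$. □

The second removes any number of regular blocks at once, by an inexact version of Algorithm 1. Put $\kappa(\tau):=1+\rho/(\sigma^2\tau)$.

**Proposition 4.2** *Let $J$ be a set of free blocks of $X$ belonging to regular players. Given $\tau\in\,]0,MD]$, let*
$$\delta=\frac{\tau}{128N\kappa(\tau)},\qquad k_*=\big\lceil33N\kappa(\tau)\ln(MD/\tau)\big\rceil.$$
*A $2\tau$-strategy of $(X,Y)$ can be obtained from at most $1+k_*T(\delta)$ $\delta$-saddles of pairs $(X[u],Y)$, with $u\in K_J$.*

*Proof* Start from $u^0=(a_i)_{i\in J}$. Given $u^k$, consider
$$P:=W+\rho\|\cdot-u^k\|^2.$$
This function is strongly convex with modulus $\rho$ and is $(M+2\rho D)$-Lipschitz on $K_J$.

We minimize $P$ by Lemma 2.2. For a query $u$, take a $\delta$-saddle $(x,y)$ of $(X[u],Y)$. It gives $P(u)$ within $\delta$. Take also $g_i\in\partial f_i(y,\cdot)(u_i)$ for $i\in J$, and put $p=g+2\rho(u-u^k)$. By (4.1) and (2.2),
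$$P(w)\ge P(u)-\delta+\langle p,w-u\rangle,\quad\forall w\in K_J.$$
So $p$ satisfies (2.4); if $p=0$, any nonzero vector does. We thus obtain $u^{k+1}$ with $P(u^{k+1})\le\min P+4\delta$.

Let $\bar u$ minimize $P$, and put
$$q=\tfrac\rho2\|\bar u-u^k\|^2,\qquad\Delta_k=W(u^k)-v(X,Y).$$
Strong convexity gives $W(u^k)=P(u^k)\ge P(\bar u)+q$. Since $W\le P$, it follows that
$$\Delta_{k+1}\le\Delta_k-q+4\delta.\tag{4.2}$$
Proposition 3.2 with $\beta=1/(2\rho)$, together with (B6), gives $W(\bar u)-v(X,Y)\le2\rho\sqrt N\|\bar u-u^k\|/\sigma$. Therefore
$$\Delta_{k+1}\le\frac2\sigma\sqrt{2\rho Nq}+2q+4\delta.\tag{4.3}$$

Suppose that $\Delta:=\Delta_{k+1}>\tau$. Then $4\delta\le\Delta/(32N\kappa(\tau))\le\Delta/4$. By Young's inequality, the first term on the right of (4.3) is at most $\Delta/4+8\rho Nq/(\sigma^2\Delta)$. Hence $\Delta/2\le8N\kappa(\tau)q$, and (4.2) gives
$$\Delta_k\ge\Big(1+\frac1{32N\kappa(\tau)}\Big)\Delta_{k+1}.$$
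Thus at every step either $\Delta_{k+1}\le\tau$ or this contraction holds. Since $\Delta_0\le MD$, we conclude that $\Delta_{k_*}\le\tau$. One more $\delta$-saddle, of $(X[u^{k_*}],Y)$, gives a $(\tau+\delta)$-strategy of $(X,Y)$. □

Both propositions consume saddles but produce only strategies for the minimizing team, so they cannot yet be iterated. The next result recovers a pure strategy for the whole maximizing team. Its cost grows only linearly with the size of that team.

**Proposition 4.3** *A $4N\delta$-saddle of $(X,Y)$ can be obtained from at most $1+NT(\delta)$ $\delta$-strategies of pairs $(X,Y')$, where $Y'\subset Y$ is a slice.*

*Proof* One $\delta$-strategy of $(X,Y)$ gives the first component of the saddle. To find the second, we freeze the free blocks of $Y$ one at a time.

Let $Y'$ be the current slice, and let $j$ be one of its free blocks. By (3.2) and (3.3), the function
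$$W'(u):=v(Y'[u],X)=-v(X,Y'[u]),\quad u\in K_j,$$
has minimum $-v(X,Y')$. A $\delta$-strategy $(x,\omega)$ of $(X,Y'[u])$ satisfies $|-\omega-W'(u)|\le\delta$ and
$$\min_{Y'[u]}\Phi(\cdot,x)=-\max_{Y'[u]}\Phi(x,\cdot)\ge W'(u)-\delta.$$
Apply Lemma 4.1 with the teams exchanged. It shows that $-\omega$ and a normal of $f_j(x,\cdot)$ at $u$ satisfy (2.4) for $W'$. Lemma 2.2 therefore finds $\hat u$ such that
$$v(X,Y'[\hat u])\ge v(X,Y')-4\delta.$$
Replace $Y'$ by $Y'[\hat u]$ and repeat. After at most $N$ rounds, $Y'$ is a single point $y$, and
$$\min_X\Phi(\cdot,y)=v(X,\{y\})\ge v(X,Y)-4N\delta.\qquad\square$$

Now fix a set $I$ of players, and an elimination forest of height $d$ of the network induced on $I$. In this forest, replace each player by a path of two vertices, one for the player's block in each team. The doubled forest has height $2d$.

Consider a pair $(X,Y)$ whose free blocks all belong to players in $I$. Call a free block *top* if it has no free proper ancestor in the doubled forest. Its *group* consists of itself and its free descendants. There are at most $N$ groups, and they partition the free blocks.

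---
**Algorithm 2** Elimination, with input $(X,Y,\delta)$

**Step 0.** If no block is free, return the only point of $X\times Y$.

**Step 1.** For each group, freeze all free blocks outside the group at the points $a_i$, and apply Step 2 to the resulting pair. Return the point assembled from the groups' blocks of these results.

**Step 2.** Exchange the teams if necessary, so that the top block belongs to the minimizing team. Put $\delta'=\delta/(20N^2)$. Compute a $(\delta/N)$-saddle by Proposition 4.3. Obtain the $5\delta'$-strategies it needs from Proposition 4.1, applied to the top block. Obtain the $\delta'$-saddles needed there from Algorithm 2.

---

**Proposition 4.4** *Algorithm 2 returns a $\delta$-saddle of $(X,Y)$. It uses $(2nT)^{O(d+1)}$ operations, where $T=T\big(\delta/(20N^2)^{2d}\big)$.*

*Proof* We argue by induction on the largest number $\ell$ of free blocks on a path from a root to a leaf. The case $\ell=0$ is trivial, and always $\ell\le2d$.

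In every recursive call, the top block and all blocks outside its group are frozen. Hence $\ell$ decreases, and by induction the call returns a $\delta'$-saddle. Since $4N\cdot5\delta'=\delta/N$, Step 2 is correct.

Free blocks in different groups are incomparable in the doubled forest. So no nonzero term $\varphi_{ij}(x_i,y_j)$ of $\Phi$ involves free blocks from two groups. On $X\times Y$, the function $\Phi$ is therefore a constant plus a sum of functions of the separate groups. The values of these separate games add, and so do the errors. Thus Step 1 returns a $\delta$-saddle.

Each call makes at most $NT(1+NT)$ recursive calls and $(2nT)^{O(1)}$ other operations. The recursion has depth at most $2d$, which gives the bound. □

We can now prove the main result.

**Theorem 4.1** *Assume (B1)–(B3). Suppose that every player outside $I$ is regular, and that an elimination forest of height $d$ of the network induced on $I$ is given. For $0<\varepsilon\le MD$, put*
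$$\kappa=1+\frac\rho{\sigma^2\varepsilon},\qquad\Lambda=2+\ln\frac{\kappa(M+2\rho D)D^2}{r\varepsilon},$$
*with $\rho=0$ and $\kappa=1$ if $I$ contains all players. Then an $\varepsilon$-solution of (3.1) can be computed deterministically with*
$$(n\Lambda)^{O(d+1)}\kappa^3$$
*operations, where the constant in the exponent is absolute. If $I=\emptyset$, then $(n\Lambda)^{O(1)}\kappa$ operations suffice.*

*Proof* If $I$ contains all players, apply Algorithm 2 to $(K,K,\varepsilon)$. Otherwise let $J$ be the complement of $I$. We use three levels of computation.

*Outer level.* Apply Proposition 4.2 to $(K,K)$ with $\tau=\varepsilon/2$. It gives an $\varepsilon$-solution from $O(N\kappa\Lambda\,T(\delta_1))$ $\delta_1$-saddles of pairs $(K[u],K)$, where $u\in K_J$ and
$$\delta_1=\frac{\varepsilon}{256N\kappa(\varepsilon/2)}\ge\frac\varepsilon{512N\kappa}.$$

*Middle level.* After exchanging the teams, we need a $\delta_1$-saddle of $(K,K[u])$. Proposition 4.3 reduces this to at most $1+NT(\delta_1/(4N))$ strategies, of accuracy $\delta_1/(4N)$, of pairs $(K,Y')$ with $Y'\subset K[u]$.

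Compute each of them by Proposition 4.2 with $\tau_1=\delta_1/(8N)$. We have
$$\kappa(\tau_1)\le\kappa\varepsilon/\tau_1=O(N^2\kappa^2).$$
So each strategy requires $O\big(N^3\kappa^2(\Lambda+\ln N)T(\delta_2)\big)$ $\delta_2$-saddles of pairs $(K[w],Y')$, where $w\in K_J$ and $\delta_2\ge c\,\varepsilon/(N^5\kappa^3)$ for an absolute constant $c>0$.

*Inner level.* In the pairs $(K[w],Y')$, the blocks of the players in $J$ are frozen in both teams. Algorithm 2 therefore computes the required saddles.

Every accuracy used is at least $c\,\varepsilon/\big(N^5\kappa^3(20N^2)^{2d}\big)$. Since $d\le N\le n$, every value of $T$ that occurs is $(n\Lambda)^{O(1)}$. Multiplying the counts for the three levels gives the first bound.

If $I=\emptyset$, then $K[u]=\{u\}$ at the outer level. A $\delta_1$-saddle of $(\{u\},K)$ is found by minimizing each $f_j(u,\cdot)$ within $\delta_1/N$, using Lemma 2.2. This gives the second bound. □

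**Corollary 4.1** *Assume (B1)–(B3).*

*(a) If the number of players, or the tree-depth of the network, is bounded, then an $\varepsilon$-solution can be computed with a number of operations polynomial in $n$ and $\ln(MD^2/(r\varepsilon))$.*

*(b) If the network is a tree, then $\big(n(2+\ln(MD^2/(r\varepsilon)))\big)^{O(\log(2N))}$ operations suffice.*

*(c) On any network in which no two nonregular players are adjacent, $(n\Lambda)^{O(1)}\kappa^3$ operations suffice.*

*Proof* For (a) and (b), let $I$ contain all players. For (c), let $I$ be the set of nonregular players, so that $d\le1$. □

We finish with two cases that need neither regularity nor a restriction on the network. In the first, linear programming gives the values of the sliced games, and these values lead to a pure solution.

**Theorem 4.2** *Fix $m\ge1$. Assume (B1)–(B3), and let $n_i\le m$ for all $i$. Then an $\varepsilon$-solution can be computed with a number of operations polynomial in $N$ and $MD^2/(r\varepsilon)$.*

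*Proof* Put $\eta=\varepsilon/(5N)$ and $\theta=\eta/(2MD\sqrt N)$. Let $S_i$ be the set of points of a grid of mesh $\theta r/\sqrt m$ that lie in $K_i$. This set has polynomial size.

For each $u\in K_i$, the ball of radius $\theta r$ centered at $(1-\theta)u+\theta a_i$ lies in $K_i$ and contains a grid point. Hence $u$ is within $2\theta D=\eta/(M\sqrt N)$ of $S_i$.

Given slices $X,Y$, let each free block choose a probability distribution on the corresponding set $S_i$. Every term of $\Phi$ involves one block of each team, so the expected payoff is affine in each team's distributions. The value of this mixed game is therefore given by a linear program of polynomial size. The payoffs lie in $[-MD,MD]$, and the value can be computed within $\eta$ in polynomially many operations.

By Proposition 3.1, $\Phi$ has a pure saddle point on $X\times Y$. Rounding either of its components to the grid changes the payoff by at most $\eta$, whatever the other team does. So the mixed value is within $\eta$ of $v(X,Y)$, and we can estimate $v(X,Y)$ within $2\eta$.

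Start with $X=Y=K$, where $v=0$. For $i=1,\dots,N$, freeze block $i$ of $X$ at the point $u\in S_i$ with the least estimate of $v(X[u],K)$. By (3.3) and the Lipschitz continuity of $W$, each step increases the value by at most $\eta+4\eta$. At the end $X=\{x\}$, and $V(x)=v(\{x\},K)\le5N\eta=\varepsilon$. □

In the second case, every player satisfies (B7), the convexity hypothesis of [14]. Let $b(x)$ be the unique minimizer of $f(x,\cdot)$ on $K$, and put
$$\tau=\frac\varepsilon{8NM},\qquad t=\min\Big\{\frac12,\frac{\gamma\tau^2}{8MD}\Big\}.$$

---
**Algorithm 3** Damped best response of a selected player

**Step 0.** Choose $x\in K$.

**Step 1.** Compute $y\in K$ with $\|y-b(x)\|\le\tau$. If $f(y,x)\le\varepsilon/2$, return $x$.

**Step 2.** Choose $i$ maximizing $f_i(y,x_i)-f_i(y,y_i)$. Replace $x_i$ by $(1-t)x_i+ty_i$, and return to Step 1.

---

**Theorem 4.3** *Assume (B1)–(B3), and let every player satisfy (B7). Then Algorithm 3 returns an $\varepsilon$-solution after at most $MD/(4t\gamma\tau^2)$ executions of Step 2. The total number of operations is polynomial in $n$, $MD/\varepsilon$, $M/(\gamma D)$ and $\ln(D/r)$.*

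*Proof* By Lemma 2.1,
$$f(x,y)-f(x,b(x))\ge\tfrac\gamma8\|y-b(x)\|^2.\tag{4.4}$$
So Step 1 can be carried out by minimizing each $f_j(x,\cdot)$ within $\gamma\tau^2/(8N)$, using Lemma 2.2. If the algorithm stops, then $V(x)=f(b(x),x)\le\varepsilon/2+M\tau\le\varepsilon$.

Otherwise $\sum_j[f_j(y,x_j)-f_j(y,y_j)]=f(y,x)>\varepsilon/2$. The selected player therefore satisfies
$$f_i(y,x_i)-f_i(y,y_i)\ge\frac\varepsilon{2N}=4M\tau,\tag{4.5}$$
and so $\|x_i-y_i\|\ge4\tau$.

Let $x'$ be the new point, and let $y'=b(x')$. Add (4.4) for the pairs $(x,y')$ and $(x',b(x))$. Since $f$ is also $M$-Lipschitz in its first argument,
$$\tfrac\gamma4\|y'-b(x)\|^2\le2M\|x'-x\|\le2MtD\le\tfrac\gamma4\tau^2.$$
Hence $\|y'-y\|\le2\tau$.

With $x_i$ and $y_i$ fixed, the function $z\mapsto f_i(z,x_i)-f_i(z,y_i)$ is a difference of two values of $f(z,\cdot)$, so it is $2M$-Lipschitz. By (4.5), $f_i(y',x_i)\ge f_i(y',y_i)$. Now (2.1) gives
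$$V(x')=f(y',x')\le f(y',x)-t(1-t)\tfrac\gamma2\|x_i-y_i\|^2\le V(x)-4t\gamma\tau^2.$$
Since $0\le V\le MD$, the bound on the number of steps follows. □

**Remark 4.1** We do not know whether (B1)–(B3) alone permit a bound polynomial in $n$ and $1/\varepsilon$ on every network. We have no lower bound showing that the dependence on $d$ in Theorem 4.1 is necessary.

## 5 Examples of Games Satisfying Our Assumptions

The first example shows that the hypotheses of [1,14,23] can fail even for a very simple regular game.

**Example 5.1** Let $K_1=K_2=[-1,1]$, $\psi(t)=t+t^3$ and $c_1(x)=-c_2(x)=\psi(x_1)\psi(x_2)$. Each cost is monotone in the player's own strategy. Since $1\le\psi'\le4$, both players are regular with $\sigma=1/4$. We have $V(x)=2|\psi(x_1)|+2|\psi(x_2)|$, so the only solution is $0$.

The operator $F(x)=\nabla_yf(x,y)|_{y=x}$ satisfies
$$\langle F(x),x\rangle=2x_1x_2(x_1^2-x_2^2),$$
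which is negative at $x=(1/2,1)$. A Minty solution for $F$ would be stationary for both players, and hence equal to $0$. So none exists. At the same point, $f(x,0)=f(x,x)=0$, while $f(x,\cdot)$ increases from $x$ toward $0$. Hence $f(x,\cdot)$ is not quasiconvex.

Next we check that fractional min–max costs, the first application mentioned in [14], are regular when their data are smooth.

**Example 5.2** Let $h=\max_lp_l/q_l$ be a finite maximum on a compact convex set of diameter at most $D$. Assume that all $p_l$ and $q_l$ are of class $C^2$ near this set, that $p_l$ is convex, and that $q_l$ is concave with values in $[\alpha,\alpha']\subset\,]0,\infty[$. Assume also, for each $l$, that $p_l\ge0$ or $q_l$ is affine. Then $h$ is Lipschitz, quasiconvex and weakly convex.

Let $\bar u$ minimize $h$, and put $\Delta=h(u)-h(\bar u)$. The convex function $p_l-h(u)q_l$ is at most $0$ at $u$, and at most $-\alpha\Delta$ at $\bar u$. Therefore
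$$h((1-t)u+t\bar u)\le h(u)-t\alpha\Delta/\alpha'.$$
Comparing with (2.2) and letting $t\to0$ gives $\|g\|\ge\alpha\Delta/(\alpha'D)$ for all $g\in\partial h(u)$. This is (B6). If all $p_l$ are positive, the same conclusions hold for $\ln h$, with $\sigma$ multiplied by $\min h/\max h$.

Two families of games with only regular players follow.

(i) On any network, take positive affine functions $q_i$, convex $C^2$ functions $p_i$, and matrices with $A_{ji}=-A_{ij}^{\top}$. Put
$$h_i=\frac{p_i}{q_i},\qquad\varphi_{ij}(u,w)=\frac{\langle u,A_{ij}w\rangle}{q_i(u)q_j(w)}\quad(i\ne j).$$

(ii) On a cycle of $N\ge3$ players, take positive functions $q_i(x_i,x_{i+1})$ that are affine in each argument, with indices modulo $N$. Put
$$c_i(x)=\ln\frac{q_i(x_i,x_{i+1})}{q_{i-1}(x_{i-1},x_i)}.$$

In (i), a projective change of each player's variables makes the costs convex, although our algorithms do not need it. In (ii), the denominator of each player depends on the strategy of a neighbor.

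The last example has players who are not regular.

**Example 5.3** Start from any pairwise zero-sum game with convex Lipschitz costs, on any network. Attach any number of new players. Each new player $j$ is joined to one old player $i$ through
$$\varphi_{ij}(u,w)=\max\{0,\langle w,A_ju+b_j\rangle\}.$$
The old costs remain convex, so the old players are regular with $\sigma=1/D$ and any $\rho>0$.

The cost of a new player is $-\max\{0,\langle\cdot,A_ju+b_j\rangle\}$. It is quasiconvex, but in general it is not weakly convex and is constant on an open set of nonoptimal strategies. In that case no homeomorphism of the player's strategy set makes the cost convex. No two new players are adjacent, so Corollary 4.1(c) applies.
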